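\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\spn}{span}

\title{Exactly Optimal Momentum Methods for Decentralized Training\\ on Every Communication Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training combines momentum, local steps and sparse communication. We determine exactly how much any method can achieve with these resources on smooth strongly convex problems with exact gradients. For every finite schedule of gradient steps and messages, the dimension-free minimax squared distance to the solution equals the value of an explicit semidefinite program. The schedule may be periodic, directed, time-varying or asynchronous, and no constant factor is lost. A deterministic linear method with two momentum buffers per worker attains this value, and no randomized adaptive algorithm does better. We also derive closed-form rates. With all-to-all communication every $p$ steps and condition number $\kappa$, the optimal contraction per round is $1-1/\sqrt\kappa$ for $p=1$, is $1-(\sqrt{3\kappa+1}-1)/\kappa$ for $p=2$, and is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every $p\ge3$. Thus three local steps give the same rate as any larger number. Finally, we find the exact rate on even rings, tori and hypercubes when both gradients and messages take time.
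\end{abstract}

\section{Introduction}
In decentralized training, $K$ workers jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x) ,
\end{equation}
where only worker $k$ can evaluate the gradient of $f^{(k)}$, and information travels along the links of a network.

Many methods save communication by gossiping on a sparse graph \cite{lian}, or by taking several local momentum steps between exchanges \cite{yu}. Gao and Huang \cite{gao} combined these devices. For nonconvex stochastic problems, they gave conditions on the communication period $p$ and the spectral gap under which the resulting method keeps a linear speedup. Their work points to a basic question: \emph{given the network, the period and the time budget, what is the smallest error that any method can guarantee, and which use of momentum attains it?}

Existing theory answers this only in part, even for strongly convex losses with exact gradients. The matching bounds of Scaman et al.\ \cite{scaman} hold up to constants, and their decentralized lower bound concerns the worst graph with a given spectral gap. They caution that the gap need not be the right quantity for a given graph, and they ask for lower bounds that cover delays and unequal computing speeds. On a single machine the exact answer is known \cite{item,dt}, but in general the search for an exactly optimal method is posed as a nonconvex problem \cite{bnb}.

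We answer the question exactly for smooth strongly convex problems. Our contributions are as follows.
\begin{itemize}
\item We give a momentum method that runs on any schedule, and show that its best coefficients are found by semidefinite programming (Theorem~\ref{thm:upper}).
\item We prove that no algorithm has a smaller worst-case error on the same schedule, even with randomization, function values and unlimited messages (Theorem~\ref{thm:lower}). The two bounds are equal at every finite horizon.
\item We compute the optimal rate for every period on the complete graph (Corollary~\ref{cor:period}), and for every link latency on even rings and their products (Corollary~\ref{cor:ring}).
\end{itemize}
Our setting differs from that of \cite{gao}. Individual losses may be nonconvex, but their average is strongly convex, gradients are exact, and messages are not compressed.

\section{Related Works}
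\textbf{Decentralized Training}. Lower bounds and order-optimal methods are known for complete networks \cite{as}, fixed graphs \cite{scaman,ksr} and time-varying graphs \cite{kovalev}, and for nonconvex stochastic problems \cite{yuan}. Recent work treats global condition numbers \cite{yk} and limited bandwidth \cite{tyurin}. Where these bounds match, they do so up to constant or logarithmic factors.

\textbf{Periodic Communication}. Local steps can accelerate communication \cite{proxskip}, and the minimax rate of homogeneous stochastic convex optimization with periodic communication is known up to logarithms \cite{wbss}. Our description of a schedule as a partial order follows the graph oracle model \cite{graph}.

\textbf{Exactly Optimal Methods}. Performance estimation \cite{pep} bounds the worst case of a \emph{given} method by a semidefinite program, and has been applied to decentralized methods \cite{colla}. Control theory offers ways to synthesize methods with certified asymptotic rates \cite{scherer,ozaslan}. The closest work concerns one machine. Taylor and Drori \cite{item} found the method ITEM, whose limit is the triple momentum method \cite{tmm}, and Drori and Taylor \cite{dt} proved the matching lower bound. Their minimax value is the case $K=1$ of ours.

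We borrow several ideas. The local update is a two-sided form of Nesterov's acceleration \cite{nesterov}, and it imitates a proximal step as gradient sliding does \cite{lan}. The messages are wave variables in the sense of passivity-based control \cite{spong,hatanaka}. Lemma~\ref{lem:equiv} is in the spirit of Arveson's distance formula \cite{arveson}. Our hard functions extend the smoothed maxima of \cite{dt} by switching between a function and its conjugate, and we hide them by a random embedding as in \cite{ws}.

\section{Preliminaries}
\subsection{Notations}
Norms are Euclidean, and $x^*$ is the minimizer of $f$. A function $g$ has \emph{curvature in} $[\mu,L]$ if $g-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-g$ are convex. The conjugate of $\psi$ is $\psi^*$. We use two classical results.

\emph{Moreau's theorem} \cite{moreau}. If $\psi$ is closed, proper and convex, every $x$ splits uniquely as $x=u+v$ with $u\in\partial\psi(v)$. The envelope $g(x)=\min_v\{\psi(v)+\frac12\|x-v\|^2\}$ has curvature in $[0,1]$, and $\nabla g(x)=u$. Every function with curvature in $[0,1]$ is such an envelope.

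\emph{The minimax theorem} \cite{sion}. For a continuous convex--concave function on a product of two convex sets, one of which is compact, the infimum and the supremum can be exchanged.

\subsection{Decentralized Training}
A \emph{schedule} consists of a set $\cQ$ of $N$ gradient steps, a set $\cO$ of $K$ outputs (one per worker), and a strict partial order $\prec$ on $\cQ\cup\cO$ in which outputs are maximal. Each step $q$ has an owner $k(q)$. The relation $q'\prec q$ means that the result of $q'$ can be used at $q$.

\begin{assumption}\label{as:chain}
The steps of each worker are totally ordered by $\prec$.
\end{assumption}

For example, let neighbors in a graph $G$ exchange messages after every $p$ steps, as in \cite{gao}. Then a step of worker $j$ precedes a later step of worker $k$ when at least $d_G(j,k)$ exchanges lie between them, where $d_G$ is the graph distance. Directed or changing links, delays and slow workers only change $\prec$. The schedule is known in advance.

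An \emph{algorithm} chooses at each step $q$ a batch of at most $n_0$ points, and receives the values and gradients of $f^{(k(q))}$ there. The batch is any measurable function of a shared random seed and the answers at steps $q'\prec q$. Each output $\hat x_o$ is formed in the same way. The \emph{error} is $\frac1K\sum_{o\in\cO}\|\hat x_o-x^*\|^2$.

\subsection{Assumptions}
\begin{assumption}\label{as:curv}
Each $f^{(k)}$ has curvature in $[\mu_k,L_k]$, where $\mu_k<L_k$ and $\sum_k\mu_k>0$.
\end{assumption}
\begin{assumption}\label{as:init}
For given $R,\zeta>0$, we have $\|x^*\|\le R$ and $\frac1K\sum_k\|\nabla f^{(k)}(x^*)\|^2\le\zeta^2$.
\end{assumption}

\section{Methodology}
\subsection{The Optimal Momentum Method}
Let $x$ stand for the minimizer and $y_k$ for $\nabla f^{(k)}(x^*)$, so that $\sum_ky_k=0$. Define
\begin{equation}\label{eq:uv}
u^{(k)}=\frac{y_k-\mu_kx}{L_k-\mu_k},\qquad v^{(k)}=x-u^{(k)} .
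\end{equation}
We write $u^{(q)},v^{(q)}$ for the vectors of the owner of $q$.

In Algorithm~\ref{alg}, each step has two weights $a_q,b_q\ge0$. The step mixes earlier messages into an estimate $z_q$ of $a_qu^{(q)}+b_qv^{(q)}$. It then uses one gradient to produce an estimate $m_q$ of $a_qu^{(q)}-b_qv^{(q)}$. If $a_q=b_q$, this is a plain gradient step. The momentum buffers $\bar u,\bar v$ allow unequal weights, within the following limit.

\begin{definition}
A family $X=(X_q)_{q\in\cQ}$ of positive semidefinite $2\times2$ matrices is \emph{admissible} if, for every $q$,
\[
X_q^{12}\ge0,\qquad \max\{X_q^{11},X_q^{22}\}\le\sum_{q'\preceq q,\ k(q')=k(q)}X_{q'}^{12} .
\]
Weights $a_q,b_q\ge0$ are admissible if the matrices $X_q=(a_q,b_q)^T(a_q,b_q)$ are.
\end{definition}

\begin{algorithm}[h]
\caption{Scheduled Decentralized Momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Admissible weights $(a_q,b_q)$ and coefficients $M_{qq'}$ for $q'\prec q$. Each worker starts with its own $W=0$ and $\bar u=\bar v=0$.
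\FOR{each step $q$, with $k=k(q)$, $a=a_q$, $b=b_q$, $c=\max\{a,b\}$}
\STATE $z_q=\sum_{q'\prec q}M_{qq'}m_{q'}$. If $c=0$, send $m_q=0$ and end the step.
\STATE $x_q=\big(z_q+(c-a)\bar u+(c-b)\bar v\big)/c$
\STATE $\hat u=\big(\nabla f^{(k)}(x_q)-\mu_kx_q\big)/(L_k-\mu_k)$, \quad $\hat v=x_q-\hat u$
\STATE $u'=c\hat u-(c-a)\bar u$, \quad $v'=c\hat v-(c-b)\bar v$. Send $m_q=u'-v'$.
\STATE $\bar u\leftarrow\frac{W\bar u+bu'}{W+ab}$, \quad $\bar v\leftarrow\frac{W\bar v+av'}{W+ab}$, \quad $W\leftarrow W+ab$
\ENDFOR
\STATE Output $\hat x_o=\sum_{q'\prec o}M_{oq'}m_{q'}$ for $o\in\cO$.
\end{algorithmic}
\end{algorithm}

For $c_1,c_2\ge0$, put $C(x,y)=c_1\|x\|^2+\frac{c_2}K\sum_k\|y_k\|^2$.

\begin{definition}
A \emph{design} consists of admissible weights, coefficients $M$, and $c_1,c_2\ge0$ such that
\begin{equation}\label{eq:design}
\begin{aligned}
\sum_{q\in\cQ}\Big(a_qu^{(q)}+b_qv^{(q)}-\sum_{q'\prec q}M_{qq'}m_{q'}\Big)^2+\frac1K\sum_{o\in\cO}\Big(x-\sum_{q'\prec o}M_{oq'}m_{q'}\Big)^2\\
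\le\sum_{q\in\cQ}\big(a_qu^{(q)}-b_qv^{(q)}-m_q\big)^2+C(x,y)
\end{aligned}
\end{equation}
for all real numbers $x,y_k,m_q$ with $\sum_ky_k=0$. Its \emph{cost} is $c_1R^2+c_2\zeta^2$.
\end{definition}

Condition \eqref{eq:design} is not jointly convex in the weights and $M$, but it has an exact convex form. Put $\theta_q^\pm=(u^{(q)},\pm v^{(q)})^T$. Let $\cE$ be the infimum of $c_1R^2+c_2\zeta^2$ over $c_1,c_2\ge0$, admissible $X$, and matrices $Y_{qq'}$ such that
\begin{equation}\label{eq:sdp}
\begin{aligned}
\sum_{q\in\cQ}\xi_q^TX_q(2\theta_q^+-\xi_q)+\frac1K\sum_{o\in\cO}\xi_o(2x-\xi_o)-2\sum_{q\in\cQ\cup\cO}\sum_{q'\prec q}\xi_q^TY_{qq'}\eta_{q'}\\
\le\sum_{q\in\cQ}(\theta_q^--\eta_q)^TX_q(\theta_q^--\eta_q)+C(x,y)
\end{aligned}
\end{equation}
for all $\xi_q,\eta_q\in\R^2$ and $\xi_o,x,y_k\in\R$ with $\sum_ky_k=0$. This is a linear matrix inequality of order $4N+2K$ in $(X,Y,c_1,c_2)$, so $\cE$ is the value of a semidefinite program.

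\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:chain}--\ref{as:init}, in every dimension, Algorithm~\ref{alg} run with any design has error at most the cost of that design. The smallest cost of a design is attained and equals $\cE$.
\end{theorem}

The proof is in Supplement~\ref{sup:upper}. It reads the weights off an optimal $X$. Once they are fixed, \eqref{eq:design} is a convex feasibility problem for $M$.

\subsection{The Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Fix a schedule satisfying Assumption~\ref{as:chain}, a batch size $n_0$, and $0\le e<\cE$. There is $d_0$ such that, for every $d\ge d_0$ and every algorithm, some losses on $\R^d$ satisfying Assumptions~\ref{as:curv} and~\ref{as:init} make the expected error larger than $e$.
\end{theorem}

The proof is in Supplement~\ref{sup:lower}.

\begin{remark}
By the two theorems, the dimension-free minimax error is exactly $\cE$. On a fixed schedule, it cannot be reduced by randomization, adaptive step sizes, function values or simultaneous queries.
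\end{remark}

\begin{remark}
For $K=1$ and $\kappa=L_1/\mu_1$, let $A_0=0$ and $\sqrt{A_{t+1}}=(\sqrt{1+A_t}+\sqrt{1+A_t/\kappa})/(1-1/\kappa)$. Take $a_t=\sqrt{A_t}$, $b_t=(A_t-A_{t-1})/a_t$ and $z_{t+1}=-m_t$. Then Lemma~\ref{lem:local} telescopes, and a multiple of $m_N$ has error at most $R^2/(1+A_N/\kappa)$. This is the bound of ITEM \cite{item}.
\end{remark}

\section{Exact Rates in Two Standard Settings}
In this section $\mu_k=\mu$ and $L_k=L$ for all $k$, and $\kappa=L/\mu$.

\subsection{Periodic Communication}
\begin{corollary}\label{cor:period}
Suppose that $K\ge2$ workers run $T$ rounds, each consisting of $p$ local steps followed by an all-to-all exchange. Then $C_1\rho_p^{2T}\le\cE\le C_2\rho_p^{2T}$ with $C_1,C_2>0$ independent of $T$, where
\[
\rho_1=1-\frac1{\sqrt\kappa},\qquad \rho_2=1-\frac{\sqrt{3\kappa+1}-1}{\kappa},\qquad \rho_p=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad(p\ge3).
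\]
\end{corollary}

\begin{remark}
For large $\kappa$, periods $1,2,3,4,\dots$ make progress per round in the ratios $1:\sqrt3:2:2:\cdots$. The last rate is that of Peaceman--Rachford splitting \cite{gb}, which solves a local subproblem exactly in every round. Three gradients with momentum replace that exact solve, for every $\kappa$.
\end{remark}

\subsection{Rings, Tori and Hypercubes}
We now use the time model of \cite{scaman}. A gradient takes one time unit, a message takes $p\ge1$ units per edge, and the two overlap. The steps are the pairs $(k,t)$ with $1\le t\le T$, and the outputs are $(k,T+1)$. We have $(j,t')\prec(k,t)$ if and only if $t\ge t'+1+p\,d_G(j,k)$.

\begin{corollary}\label{cor:ring}
Let $G$ be the Cartesian product of rings of lengths $2n_1,\dots,2n_l$, where a ring of length $2$ is an edge. Put
\[
\nu(\lambda)=\prod_{i=1}^l\frac{\sinh(n_ip\lambda)}{n_i\tanh(p\lambda)},\qquad
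\Psi(\lambda,\tau)=\frac{(\kappa+1)\cosh\lambda-(\kappa\tau+1/\tau)\sinh\lambda}{\kappa-1}.
\]
Then $\cE^{1/(2T)}\to e^{-\lambda^*}$ as $T\to\infty$, where $\lambda^*$ is the smallest positive root of
\[
\nu(\lambda)=\Psi\big(\lambda,\max\{\kappa^{-1/2},\,1-e^{-2\lambda}\}\big).
\]
\end{corollary}

\begin{remark}
Let $\sigma^2=\sum_i(n_i^2+2)/12$. Expanding the equation as $\kappa\to\infty$ gives $1/\lambda^*\sim(p\sigma+\frac12)\sqrt\kappa$ when $p\sigma\ge\frac32$, and $1/\lambda^*\sim\sqrt{(1+\frac43p^2\sigma^2)\kappa}$ otherwise. In the second regime the limit on momentum imposed by admissibility is active.
\end{remark}

The corollaries are proved in Supplements~\ref{sup:period} and~\ref{sup:ring}.

\section{Conclusions}
For smooth strongly convex decentralized training, one semidefinite program gives the exact minimax error of every schedule, and a linear momentum method attains it. The method needs the schedule in advance and may relay many vectors over a link. Exact results for limited bandwidth, noisy gradients and nonconvex averages are not obtained here.

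\section{Supplement}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{sup:upper}
We first show that a worker never sends out more squared error than it receives.

\begin{lemma}\label{lem:local}
Fix a worker $k$, and let $u,v$ be given by \eqref{eq:uv} at $x=x^*$ and $y_k=\nabla f^{(k)}(x^*)$. For admissible weights and arbitrary inputs $z_q$,
\[
\sum_{q:\,k(q)=k}\|m_q-(a_qu-b_qv)\|^2\le\sum_{q:\,k(q)=k}\|z_q-(a_qu+b_qv)\|^2 .
\]
\end{lemma}
\begin{proof}
The function $(f^{(k)}-\frac{\mu_k}2\|\cdot\|^2)/(L_k-\mu_k)$ is the envelope of some $\psi$. Hence $u\in\partial\psi(v)$, and $\hat u\in\partial\psi(\hat v)$ at every step. Define the nonnegative convex functions
\[
A(w)=\psi(w)-\psi(v)-\ip{u}{w-v},\qquad B(w)=\psi^*(w)-\psi^*(u)-\ip{v}{w-u}.
\]
Fenchel's equality gives $A(\hat v)+B(\hat u)=\ip{\hat u-u}{\hat v-v}$, and we have $\hat u-u\in\partial A(\hat v)$. Consider the potential $W\cdot(A(\bar v)+B(\bar u))$, taken to be $0$ while $W=0$.

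Take a step with $a\ge b$ and $a>0$, and let $W^+=W+ab$. The new buffers are
\[
\frac{W\bar u+ab\,\hat u}{W^+}\qquad\text{and}\qquad\frac{(W^+-a^2)\bar v+a^2\hat v}{W^+}.
\]
Both are convex combinations, because $a^2\le W^+$. If $W=0$, then $a=b$ and all terms involving the old buffers are absent. So the potential stays finite, and it increases by at most
\begin{align*}
&ab\big(A(\hat v)+B(\hat u)\big)+(a^2-ab)\big(A(\hat v)-A(\bar v)\big)\\
&\qquad\le ab\ip{\hat u-u}{\hat v-v}+(a^2-ab)\ip{\hat u-u}{\hat v-\bar v}=\ip{u'-au}{v'-bv}.
\end{align*}
Since $u'+v'=z_q$ and $u'-v'=m_q$, the last expression equals
\[
\tfrac14\|z_q-(au+bv)\|^2-\tfrac14\|m_q-(au-bv)\|^2 .
\]
The case $b>a$ is symmetric, and the same bound is trivial when $a=b=0$. Summing over the steps proves the lemma, as the potential starts at $0$ and is nonnegative.
\end{proof}

Next we introduce the objects that are dual to designs. A \emph{configuration} consists of vectors $x,y_1,\dots,y_K$ in a real Hilbert space $H$ with $\sum_ky_k=0$, together with finite-dimensional subspaces $S_q\subset S_q^+$ for $q\in\cQ$ and $S_o$ for $o\in\cO$. We require
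\[
S_{q'}^+\subset S_q\quad\text{whenever } q'\prec q,\ q\in\cQ\cup\cO .
\]
The spaces $S_q$ and $S_q^+$ represent what is known before and after step $q$. By restricting to a span, we may assume that $H$ is finite-dimensional. The configuration is \emph{strict} if $\|x\|<R$ and $\frac1K\sum_k\|y_k\|^2<\zeta^2$.

Let $P_q,P_q^+$ be the orthogonal projections onto $S_q,S_q^+$, and put
\[
u_q=(P_q^+-P_q)u^{(q)},\quad v_q=(P_q^+-P_q)v^{(q)},\quad \gamma_q=\ip{(I-P_q^+)u^{(q)}}{v^{(q)}} .
\]
Define $\Err=\frac1K\sum_o\dist(x,S_o)^2$ and $\Lambda(X)=\sum_q\Lambda_q$, where
\begin{equation}\label{eq:Lam}
\Lambda_q=X_q^{11}\|u_q\|^2+X_q^{22}\|v_q\|^2+2X_q^{12}\big(\ip{u_q}{v_q}+2\gamma_q\big).
\end{equation}
For $X_q=(a,b)^T(a,b)$, this reads
\begin{equation}\label{eq:Lam1}
\Lambda_q=\dist(au^{(q)}+bv^{(q)},S_q)^2-\dist(au^{(q)}-bv^{(q)},S_q^+)^2 .
\end{equation}

\begin{lemma}\label{lem:equiv}
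For $c_1,c_2\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a design with these constants.
\item[(ii)] Some admissible $X$ and some $Y$ satisfy \eqref{eq:sdp}.
\item[(iii)] Some admissible $X$ satisfies $\Err+\Lambda(X)\le C(x,y)$ for every configuration.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii). With $w_q=(a_q,b_q)^T$, take $X_q=w_qw_q^T$, $Y_{qq'}=M_{qq'}w_qw_{q'}^T$ and $Y_{oq'}=M_{oq'}w_{q'}^T/K$. Apply $2\alpha\beta-\alpha^2\le\beta^2$ with $\alpha=w_q^T\xi_q$ or $\alpha=\xi_o$, and then \eqref{eq:design} with $m_q=w_q^T\eta_q$.

(ii)$\Rightarrow$(iii). Sum \eqref{eq:sdp} over the coordinates of $H$, with $\xi_q=(I-P_q)\theta_q^+$, $\xi_o=(I-P_o)x$ and $\eta_q=P_q^+\theta_q^-$. Here the projections act on both entries. The terms with $Y$ vanish because $S_{q'}^+\subset S_q$. The two terms with $X_q$ differ by $\Lambda_q$.

(iii)$\Rightarrow$(i). If $X_q^{12}=0$, put $a_q=b_q=0$. Otherwise put $a_q=(X_q^{11})^{1/2}$ and $b_q=X_q^{12}/a_q$. This keeps the off-diagonal entries and does not increase the diagonal ones. Hence the weights are admissible, and by \eqref{eq:Lam} they still satisfy (iii).

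Let $F(M,\Gamma)$ be the left side minus the right side of \eqref{eq:design}, evaluated with squared norms on vectors $x,y_1,\dots,y_{K-1},(m_q)$ with Gram matrix $\Gamma$. It is convex in $M$ and linear in $\Gamma$. Given such vectors, form the configuration
\[
S_q=\spn\{m_{q'}:q'\prec q\},\qquad S_q^+=S_q+\R m_q,
\]
and choose each row of $M$ by least squares. Then (iii) and \eqref{eq:Lam1} give $F(M,\Gamma)\le0$. The minimax theorem on $\{\Gamma\succeq0:\operatorname{tr}\Gamma=1\}$ yields $\inf_M\max_\Gamma F\le0$.

Taking $x=y_k=0$ and a single nonzero $m_{q'}$ shows that $\max_\Gamma F\ge M_{qq'}^2/K-1$ for every entry of $M$. So the infimum is attained, and a minimizer satisfies \eqref{eq:design}.
\end{proof}

\begin{lemma}\label{lem:alt}
Suppose that no design has cost at most $e\ge0$. Then some strict configuration has $\Err>e$ and $\Lambda(X)\ge0$ for all admissible $X$.
\end{lemma}
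\begin{proof}
Let $\mathcal B$ be the compact convex set of tuples $(X,c_0,c_1,c_2)$ with $X$ admissible, $c_i\ge0$ and $\sum_q\operatorname{tr}X_q+c_0+c_1+c_2=1$. Each configuration defines a linear function on $\mathcal B$,
\[
\Phi=c_0(\Err-e)+\Lambda(X)+c_1R^2+c_2\zeta^2-C(x,y).
\]
We claim that at each point of $\mathcal B$ some configuration has $\Phi>0$.

Suppose that $c_0>0$ and the claim fails, and rescale so that $c_0=1$. Zero vectors give $c_1R^2+c_2\zeta^2\le e$. Multiplying the vectors of any configuration by a large factor gives (iii) of Lemma~\ref{lem:equiv}. Thus a design of cost at most $e$ exists, which is a contradiction.

If $c_0=0$ and $(c_1,c_2)\ne0$, zero vectors give $\Phi>0$.

If $c_0=c_1=c_2=0$, list the steps as $q_1,\dots,q_N$ in an order extending $\prec$. In $H=\R^N$, let $S_{q_i}$ and $S_{q_i}^+$ be spanned by the first $i-1$ and $i$ coordinates. Let $S_o=H$, $y_k=0$ and $x=(\epsilon,\epsilon^2,\dots,\epsilon^N)$. For the first $i$ with $X_{q_i}\neq0$, admissibility forces all entries of $X_{q_i}$ to equal some $w>0$. Then $\Lambda(X)=w\epsilon^{2i}+O(\epsilon^{2i+2})$, which is positive for small $\epsilon$. This proves the claim.

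By compactness, finitely many configurations suffice for all of $\mathcal B$. By the minimax theorem, a convex combination $\sum_j\pi_j\Phi_j$ is positive on $\mathcal B$. This combination is the function $\Phi$ of the orthogonal direct sum of these configurations, with the vectors of the $j$-th multiplied by $\sqrt{\pi_j}$. Evaluating it where only one of $X,c_0,c_1,c_2$ is nonzero gives the lemma.
\end{proof}

We can now prove Theorem~\ref{thm:upper}.
\begin{proof}
Apply \eqref{eq:design} to each coordinate of $x^*$, $\nabla f^{(k)}(x^*)$ and the messages, and sum. By Lemma~\ref{lem:local}, the first sum on the right is at most the first sum on the left. So the error is at most $C(x^*,y)\le c_1R^2+c_2\zeta^2$.

Designs exist: take zero weights, $M=0$ and $c_1=1$. By Lemma~\ref{lem:equiv}, the infimum of their costs is $\cE$. If it were not attained, Lemma~\ref{lem:alt} would give a strict configuration with $\Err>\cE$ and $\Lambda\ge0$. By (iii), every design would then cost at least $\Err$, a contradiction.
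\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sup:lower}
Fix a configuration and a worker $k$. Number its steps $t=1,\dots,n$, and write $u=u^{(k)}$ and $v=v^{(k)}$, so that $x=u+v$. Put
\[
\alpha_t=\min\{\|u_t\|,\|v_t\|\},\quad \beta_t=\max\{\|u_t\|,\|v_t\|\},\quad \sigma_t=\|u_t+v_t\|^2+4\gamma_t .
\]
The key condition is that there exist $h_t\in[\alpha_t,\beta_t]$ with
\begin{equation}\label{eq:C}
F_t(h):=\sigma_t-(\beta_t-h_t)^2-\sum_{j>t}(h_j^2-\alpha_j^2)\ge0\qquad(1\le t\le n).
\end{equation}

\begin{lemma}\label{lem:scalar}
If $\Lambda(X)\ge0$ for all admissible weights, then \eqref{eq:C} can be satisfied for every worker.
\end{lemma}
\begin{proof}
Each $F_t$ is concave. By the minimax theorem it suffices to find, for any $w_1,\dots,w_n\ge0$, some $h$ with $\sum_tw_tF_t(h)\ge0$. With $W_t=\sum_{j\le t}w_j$, this sum equals
\begin{equation}\label{eq:lagr}
\sum_t\Big[w_t\big(\sigma_t-(\beta_t-h_t)^2\big)-W_{t-1}(h_t^2-\alpha_t^2)\Big].
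\end{equation}
If $w_t=0$, take $h_t=\alpha_t$ and $a_t=b_t=0$. Otherwise let
\[
\tau=\max\{w_t/W_t,\ \alpha_t/\beta_t\},\qquad h_t=\tau\beta_t,
\]
with $0/0=1$. Choose $\{a_t^2,b_t^2\}=\{w_t/\tau,\ w_t\tau\}$, placing the larger weight on the shorter of $u_t,v_t$. Give the other workers zero weights. These weights are admissible, because $a_tb_t=w_t$ and $w_t/\tau\le W_t$.

For $w_t>0$, formula \eqref{eq:Lam} gives
\begin{align*}
\Lambda_t&=w_t\sigma_t+w_t(1/\tau-1)\alpha_t^2-w_t(1-\tau)\beta_t^2\\
&=w_t\big(\sigma_t-(\beta_t-h_t)^2\big)-w_t(1/\tau-1)(h_t^2-\alpha_t^2).
\end{align*}
Either $h_t=\alpha_t$ or $w_t(1/\tau-1)=W_{t-1}$. Hence \eqref{eq:lagr} equals $\sum_t\Lambda_t\ge0$.
\end{proof}

The next lemma builds a loss that is consistent with all the subspaces at once.

\begin{lemma}\label{lem:real}
If \eqref{eq:C} holds, there is $g:H\to\R$ with curvature in $[0,1]$ such that $\nabla g(x)=u$ and $\nabla g(S_t)\subset S_t^+$ for all $t$.
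\end{lemma}
\begin{proof}
Call $t$ \emph{primal} if $\|u_t\|\le\|v_t\|$, and \emph{dual} otherwise. For $0\le t\le n$, let $A_t$ and $B_t$ be the sums of $(h_j^2-\alpha_j^2)/4$ over primal and dual $j>t$, respectively.

We construct closed proper convex functions $\psi_t$. Put $\cG_0=\emptyset$ and
\[
\cG_t=\{(u',v'):\ u'\in\partial\psi_t(v'),\ u'+v'\in x+S_t\}.
\]
We maintain $\cG_{t-1}\subset\cG_t$ and, for all $(u',v')\in\cG_t$,
\begin{equation}\label{eq:inv}
u'\in u+S_t^+,\quad v'\in v+S_t^+,\quad \psi_t(v')\ge A_t,\quad\psi_t^*(u')\ge B_t .
\end{equation}
These requirements are symmetric under exchanging $(u,\psi,A)$ with $(v,\psi^*,B)$. It is therefore enough to treat a primal $t$.

Choose $\tau$ with $\tau\|v_t\|=h_t$, and put
\[
\delta=\tfrac12(\tau v_t-u_t)\in S_t^+,\qquad U=(I-P_t)u+\delta=\tfrac12(u_t+\tau v_t)+(I-P_t^+)u .
\]
Then $U\perp S_t$ and $\ip U\delta=(h_t^2-\alpha_t^2)/4=A_{t-1}-A_t\ge0$. Moreover, by \eqref{eq:C},
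\begin{equation}\label{eq:Uv}
\begin{aligned}
\ip Uv&=\gamma_t+\tfrac12\ip{u_t}{v_t}+\tfrac12h_t\beta_t\\
&=\tfrac14\big(\sigma_t-(\beta_t-h_t)^2+h_t^2-\alpha_t^2\big)\ \ge\ A_{t-1}+B_t .
\end{aligned}
\end{equation}
Let $\psi_t(w)$ be the supremum of the affine functions
\[
\ip{u'}w-\psi_{t-1}^*(u')\quad\big((u',v')\in\cG_{t-1}\big)\qquad\text{and}\qquad \ell(w)=A_{t-1}+\ip U{w-v}.
\]

\emph{Old pairs survive.} Let $(u',v')\in\cG_{t-1}$. Since $v'-v\in S_{t-1}^+\subset S_t$, we have $\ell(v')=A_{t-1}\le\psi_{t-1}(v')$. The other affine functions are at most $\psi_{t-1}$, and the one with slope $u'$ equals it at $v'$. Hence $u'\in\partial\psi_t(v')$ and $(u',v')\in\cG_t$. This also shows that $\psi_t$ is proper for $t>1$, while $\psi_1=\ell$.

\emph{All pairs satisfy \eqref{eq:inv}.} Let $(u',v')\in\cG_t$. A subgradient of $\psi_t$ lies in the closed convex hull of the slopes. So $u'\in u+\theta\delta+S_t$ for some $\theta\in[0,1]$, and then $v'\in v-\theta\delta+S_t$. This gives the two inclusions. Next,
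\[
\psi_t(v')\ge\ell(v')=A_{t-1}-\theta\ip U\delta\ge A_t .
\]
Finally, \eqref{eq:Uv} gives
\[
\psi_t^*(u')\ge-\psi_t(0)\ge\min\{B_{t-1},\ \ip Uv-A_{t-1}\}\ge B_t .
\]

\emph{The last step.} Let $\psi(w)$ be the supremum of $0$ and of $\ip{u'}w-\psi_n^*(u')$ over $\cG_n$. Since $A_n=B_n=0$, \eqref{eq:inv} shows that $\psi(0)=0=\min\psi$, and that $u'\in\partial\psi(v')$ on $\cG_n$.

Let $\tilde g$ be the envelope of $\psi$, so $\nabla\tilde g(0)=0$. Every point of $x+S_t$ equals $u'+v'$ for some pair in $\cG_t\subset\cG_n$. By uniqueness in Moreau's theorem, $\nabla\tilde g(x+S_t)\subset u+S_t^+$. Take $g(w)=\tilde g(x-w)+\ip uw$.
\end{proof}

It remains to stop an arbitrary algorithm from leaving the subspaces.

\begin{lemma}\label{lem:hide}
Suppose that a strict configuration satisfies \eqref{eq:C} for every worker. Then the conclusion of Theorem~\ref{thm:lower} holds for every $e<\Err$. In particular, $\cE\ge\Err$.
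\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on some $[0,\epsilon_0]$, vanishes on $[\epsilon,\infty)$, and satisfies $|r\chi'(r)|,|r^2\chi''(r)|\le\epsilon$. A slowly varying function of $\log r$ has these properties. Constants in $O(\cdot)$ below depend only on the configuration and the curvature bounds.

\emph{Flattening.} Take $g$ from Lemma~\ref{lem:real}. For $t=1,\dots,n$ in this order, replace $g$ by
\[
g-\chi(r)D,\qquad\text{where } D=g-g\circ P_t^+,\quad r(w)=\dist(w,S_t).
\]
Both $D$ and $\nabla D$ vanish on $S_t$, since $\nabla g(S_t)\subset S_t^+$. Thus $\|\nabla D\|=O(r)$ and $|D|=O(r^2)$, and the gradient changes by $O(\epsilon)$. The new gradient is locally Lipschitz, and almost everywhere the new Hessian is
\[
(1-\chi)\nabla^2g+\chi\nabla^2(g\circ P_t^+)+O(\epsilon).
\]
The replacement keeps $\nabla g(S_j)\subset S_j^+$ for $j>t$, because $S_t^+\subset S_j$. It also achieves
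\begin{equation}\label{eq:flat}
g(w)=g(P_t^+w)\qquad\text{whenever }\dist(w,S_t)<\epsilon_0 .
\end{equation}
It preserves \eqref{eq:flat} for each $j<t$. Indeed, if $w$ is within $\epsilon_0$ of $S_j$, then so is $P_t^+w$, and hence $D(w)=0$. Call the final function $g_k$.

\emph{Embedding.} For a linear isometry $V:H\to\R^d$, put
\[
\hat g_k(w)=\chi(\epsilon\epsilon_0\|w\|)\,g_k(V^Tw).
\]
The cutoff equals $1$ for $\|w\|\le1/\epsilon$ and $0$ for $\|w\|\ge1/\epsilon_0$. Since $g_k$ grows at most quadratically and its gradient at most linearly, the cutoff again adds only $O(\epsilon)$ to the Hessian. So all $\hat g_k$ have curvature in $[-\eta,1+\eta]$ for some $\eta=O(\epsilon)$. The losses
\[
f^{(k)}(w)=\frac{\mu_k}2\|w\|^2+(L_k-\mu_k)\,\frac{\hat g_k(w)+\frac\eta2\|w\|^2}{1+2\eta}
\]
satisfy Assumption~\ref{as:curv}, and $\nabla f^{(k)}(Vx)=Vy_k+O(\epsilon)$. Strong convexity gives $\|x^*-Vx\|=O(\epsilon)$. As the configuration is strict, Assumption~\ref{as:init} holds for small $\epsilon$.

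\emph{The ideal run.} Draw $V$ uniformly at random, and let $\Delta=\dim H$. In the ideal run, answer step $q$ with $g_k\circ P_q^+$ in place of $g_k$. That function depends on $V$ only through $VP_q^+$. By induction along $\prec$, the queries at $q$ depend only on the seed and $VP_q$, and $\hat x_o$ depends only on the seed and $VP_o$.

Given $VP_q$, the image under $V$ of a unit vector in $S_q^\perp$ is uniform on the unit sphere of $(VS_q)^\perp$. So each query $w$ at $q$ satisfies, conditionally,
\[
\mathbb E\,\dist(V^Tw,S_q)^2\le\frac{\Delta\|w\|^2}{d-\Delta}.
\]
By \eqref{eq:flat}, the true and ideal answers agree if $\|w\|>1/\epsilon_0$ or $\dist(V^Tw,S_q)<\epsilon_0$. By Markov's inequality, the two runs coincide except with probability at most $Nn_0\Delta/((d-\Delta)\epsilon_0^4)$.

\emph{The output.} In the ideal run, write $w=\hat x_o-VP_ox$ and $V(I-P_o)x=r\omega$, where $r=\dist(x,S_o)$ and $\|\omega\|=1$. For $r>0$,
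\[
\|\hat x_o-Vx\|^2=\|w-r\omega\|^2\ge r^2\big(1-\ip{w/\|w\|}{\omega}^2\big),
\]
with $w/\|w\|=0$ if $w=0$. The squared inner product has mean at most $1/(d-\Delta)$.

Hence the true error is at least $\Err-O(\epsilon)$ with probability tending to $1$ as $d\to\infty$, uniformly over algorithms. Choose $\epsilon$ small and then $d$ large. The expected error then exceeds $e$ on average over $V$, and so for some fixed $V$. The last assertion follows by applying this to the algorithm of Theorem~\ref{thm:upper}.
\end{proof}

We can now prove Theorem~\ref{thm:lower}.
\begin{proof}
Since $e<\cE$, no design has cost at most $e$. Lemma~\ref{lem:alt} gives a strict configuration with $\Err>e$ and $\Lambda\ge0$. Apply Lemmas~\ref{lem:scalar} and~\ref{lem:hide}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:period}}\label{sup:period}
Write $s=\kappa^{-1/2}$ and $\rho=\rho_p$. Note that $y_k=L(u^{(k)}+s^2v^{(k)})$. For $p=2$ we have $\rho+(1-s^2)/\rho=2(1+s^2)$, or equivalently $s^2=(1-\rho)^2/(1+2\rho)$.

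\paragraph{Upper bound.} Extra steps can be ignored, so assume $p\le3$. By Lemma~\ref{lem:alt}, it suffices to bound $\Err$ for a strict configuration with $\Lambda\ge0$.

Let $H_0=\{0\}$, and let $H_j$ be the sum of the spaces $S_q^+$ from rounds $1,\dots,j$. For each first step of round $j$, shrink $S_q$ to $H_{j-1}$. Enlarge each $S_q^+$ to the space of the owner's next step in that round, or to $H_j$ for the last step. By \eqref{eq:Lam1}, no $\Lambda_q$ decreases. Now the layers $S_q^+\ominus S_q$ of each worker in round $j$ decompose $H_j\ominus H_{j-1}$.

Given a positive nondecreasing sequence $W_1,\dots,W_{pT}$ and $W_0=0$, the weights
\[
a_t=\sqrt{W_t},\qquad b_t=(W_t-W_{t-1})/\sqrt{W_t}
\]
are admissible. Use them for every worker. By \eqref{eq:Lam}, worker $k$ contributes
\begin{equation}\label{eq:sum}
\sum_t\Big[a_t^2\|u_t\|^2+b_t^2\|v_t\|^2+2(W_t+W_{t-1})\ip{u_t}{v_t}\Big]+4W_{pT}\ip{u^{(k)}_\perp}{v^{(k)}_\perp}
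\end{equation}
to $\Lambda$, where $\perp$ denotes the component orthogonal to $H_T$.

Suppose that $(W_{t-1},W_t)=(\omega',\omega)$ with $0<\omega'\le\omega<4$. The bracket is at most $4\ip{u_t+v_t}{u_t+s^2v_t}$ provided that
\[
(4-\omega)\Big(4s^2-\frac{(\omega-\omega')^2}\omega\Big)\ge(2+2s^2-\omega-\omega')^2 .
\]
After expansion, this condition becomes
\begin{equation}\label{eq:three}
\omega+\frac{\omega'}{\omega}+\frac{(1-s^2)^2}{\omega'}\le3+s^2 .
\end{equation}
Take $(\omega_0,\dots,\omega_p)$ as follows:
\[
\begin{array}{ll}
p=1:&\big((1+s)(1-s)^2,\ 1+s\big),\\
p=2:&(1-s^2)\cdot(\rho,\ 1,\ 1/\rho),\\
p=3:&\big((1-s)^2,\ 1-s,\ (1-s)(1+s)^2,\ (1+s)^2\big).
\end{array}
\]
In each case $\omega_p=\omega_0/\rho^2<4$. Every consecutive pair gives equality in \eqref{eq:three}, except the middle pair for $p=3$. There the left side is $2(1-s)(1+s)^2+(1+s)^{-2}$, which is at most $3+s^2-2s^3$ because $(1+s)^{-2}\le1-2s+3s^2$.

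Set $W_t=\omega_0$ throughout round $1$, and $W_t=\rho^{-2(j-2)}\omega_i$ at step $i$ of round $j\ge2$. The brackets of round $1$ total at most a constant. By homogeneity, those of round $j\ge2$ total at most a multiple of $\sum_k\ip{\Pi_jx}{y_k}=0$, where $\Pi_j$ projects onto $H_j\ominus H_{j-1}$. Finally,
\[
\sum_k\ip{u^{(k)}_\perp}{v^{(k)}_\perp}\le-\frac{K\mu L}{(L-\mu)^2}\|x_\perp\|^2 .
\]
So $\Lambda\ge0$ and \eqref{eq:sum} give $\Err\le\|x_\perp\|^2=O(1/W_{pT})=O(\rho^{2T})$.

\paragraph{Lower bound.} Define numbers $\mathsf u_i,\mathsf v_i,\mathsf h_i$ for $1\le i\le p$ by the table, with all unlisted rows zero. Put
\[
\phi_i=(\mathsf u_i+\mathsf v_i)^2-(\mathsf v_i-\mathsf h_i)^2,\qquad \pi_i=4\mathsf u_i\mathsf v_i+\mathsf u_i^2-\mathsf h_i^2,\qquad \bar\rho=1-\rho .
\]
\[
\begin{array}{cc|ccc|cc}
p&i&\mathsf u_i&\mathsf v_i&\mathsf h_i&\phi_i&\pi_i\\\hline
1&1&-s^2&1&1-\rho^2&4s\rho^2&-4s(1-\rho^2)\\\hline
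2&1&-\bar\rho(2-\rho)&2+\rho&\bar\rho(2+\rho)&12\rho^2\bar\rho&-4\bar\rho(4+2\rho-3\rho^2)\\
2&2&\rho\bar\rho&3\rho&3\rho\bar\rho&8\rho^2\bar\rho(2+\rho)&4\rho^2\bar\rho(1+2\rho)\\\hline
\ge3&1&-s&1&s&0&-4s\\
\ge3&p&s\rho&\rho&s\rho&4s\rho^2&4s\rho^2
\end{array}
\]
Substitution gives $|\mathsf u_i|\le\mathsf h_i\le\mathsf v_i$ and
\begin{equation}\label{eq:table}
\ip{\mathsf u+\mathsf v}{\mathsf u+s^2\mathsf v}=0,\qquad \phi_i+\sum_{i'>i}\pi_{i'}+\frac{\rho^2}{1-\rho^2}\sum_{i'}\pi_{i'}=0\quad(1\le i\le p).
\end{equation}
View $\mathsf x=\mathsf u+\mathsf v$ and $\mathsf y=L(\mathsf u+s^2\mathsf v)$ as vectors in $\R^{p+1}$. Let $O_k$ rotate by $2\pi k/K$ a plane that contains $\mathsf y$ and is orthogonal to $\mathsf x$. For $p=1$ we have $\mathsf y=0$ and take $O_k=I$. Then $O_k\mathsf x=\mathsf x$ and $\sum_kO_k\mathsf y=0$.

In the direct sum of blocks $\R^{p+1}$ indexed by $j\ge1$, put
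\[
x=(\rho^{j}\mathsf x)_j,\qquad y_k=(\rho^{j}O_k\mathsf y)_j .
\]
At step $i$ of round $j$ of worker $k$, let $S_q$ consist of the earlier blocks and $O_k\R^{i-1}$ in block $j$. Let $S_q^+$ use $O_k\R^i$ instead, and let $S_o$ be the first $T$ blocks.

Take $h_q=\rho^j\mathsf h_i$. The sum subtracted in \eqref{eq:C} only grows when it is extended to all later rounds. So $F_q(h)$ is at least $\rho^{2j}$ times the second expression in \eqref{eq:table}, which is $0$. Also $\Err=\rho^{2T}\|x\|^2$. Scaling by a constant independent of $T$ makes the configuration strict, and Lemma~\ref{lem:hide} applies. \qed

\subsection{Proof of Corollary~\ref{cor:ring}}\label{sup:ring}
Write $\rho=e^{-\lambda}$ and $D=\sum_in_i$. Each worker $k$ has an antipode $\bar k$ with $d_G(j,\bar k)=D-d_G(j,k)$ for all $j$. Summing geometric series on each ring gives
\begin{equation}\label{eq:nu}
\frac1K\sum_j\rho^{\pm2p\,d_G(j,k)}=\rho^{\pm pD}\nu .
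\end{equation}
Let $J=[1-\rho^2,(1-\rho^2)^{-1}]$ and $\tau_0=\max\{\kappa^{-1/2},1-\rho^2\}$. On $J$, the function $\Psi$ is largest at $\tau_0$. It is nonnegative there, since $\tau^{\pm1}\sinh\lambda\le1/(2\rho)\le\cosh\lambda$.

For small $\lambda$ we have $\nu<\Psi(\lambda,\tau_0)$. At $\rho=1-\kappa^{-1/2}$ we have $\Psi(\lambda,\tau_0)=1<\nu$. So $\lambda^*$ exists.

Put $\tilde y_k=y_k/(L-\mu)$, $A_\pm=(\kappa\tau\pm1)/(\kappa-1)$ and $B_\pm=1\pm\tau$. Direct calculation gives
\begin{equation}\label{eq:AB}
\begin{gathered}
u^{(k)}+\tau v^{(k)}=A_-x+B_-\tilde y_k,\qquad u^{(k)}-\tau v^{(k)}=-A_+x+B_+\tilde y_k,\\
A_-B_++A_+B_-=2\tau,\qquad A_-B_-+\rho^2A_+B_+=2\rho\tau\Psi,
\end{gathered}
\end{equation}
and $\rho^2B_+^2-B_-^2\ge2\rho^2\tau>0$ for $\tau\in J$.

\paragraph{Upper bound.} Let $0<\lambda<\lambda^*$ and $\tau=\tau_0$, so that $\nu<\Psi$. Let $\Gamma(w)$ be the matrix with entries $w^{p\,d_G(j,k)}$. It is a Kronecker product of symmetric circulants. With $\xi=w^p$, the factor for a ring of length $2n$ has eigenvalues
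\[
\frac{(1-\xi^2)(1-(-1)^i\xi^n)}{1-2\xi\cos(\pi i/n)+\xi^2}\qquad(0\le i<2n).
\]
So $\Gamma(w)$ is invertible for $|w|<1$. Define
\[
F(w)=\rho^{pD}\,\Gamma(w/\rho)\,\Gamma(\rho w)^{-1}.
\]
For $|w|=1$, the matrix $\Gamma(w/\rho)$ equals $(w/\rho)^{pD}\Gamma(\rho w)^*$ times the antipodal permutation. These are commuting normal matrices, so $F(w)$ is unitary. By \eqref{eq:nu}, $F(\rho)=\Pi/\nu$, where $\Pi$ is the averaging matrix.

Put $\beta=B_-/(\rho B_+)\in(0,1)$, and define
\[
\varphi(\xi)=\frac{\beta-\nu\xi/\Psi}{1-\beta\nu\xi/\Psi},\qquad \mathcal M(w)=w\,\varphi(F(w))=\sum_{i\ge1}\mathcal M_iw^i .
\]
Then $\mathcal M$ is analytic near the closed unit disc, and $\vartheta:=\max_{|w|=1}\|\mathcal M(w)\|<1$. By \eqref{eq:AB},
\[
\mathcal M(\rho)=-\frac{A_-}{A_+}\Pi+\frac{B_-}{B_+}(I-\Pi),
\]
which maps $(u^{(k)}-\tau v^{(k)})_k$ to $(u^{(k)}+\tau v^{(k)})_k$.

Matrix power series whose $(k,j)$ entry is $O(w^{p\,d_G(j,k)})$ are closed under products, by the triangle inequality, and under inverses, by a Neumann series. So $(\mathcal M_i)_{kj}=0$ unless $i\ge1+p\,d_G(j,k)$, and the coefficients respect the schedule.

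Run Algorithm~\ref{alg} with $a_1^2=b_1^2=\tau\rho^{-2}/(1-\rho^2)$ and $(a_t,b_t)=\rho^{-t}(1,\tau)$ for $t\ge2$. These weights are admissible, since $\sum_{i\le t}a_ib_i=\tau\rho^{-2t}/(1-\rho^2)$. Stack the workers' vectors, and take
\[
z_t=\sum_{i=1}^{t-2}\mathcal M_im_{t-i}.
\]
The targets $z_t^*=\rho^{-t}(u+\tau v)$ and $m_t^*=\rho^{-t}(u-\tau v)$ satisfy $z_t^*=\sum_{i\ge1}\mathcal M_im_{t-i}^*$, and $\sum_{t\le1}\|m_t^*\|^2=O(1)$. Parseval's identity and then Lemma~\ref{lem:local} give
\[
\sum_{t=2}^T\|z_t-z_t^*\|^2\le\vartheta^2\sum_{t=2}^T\|m_t-m_t^*\|^2+O(1)\le\vartheta^2\sum_{t=2}^T\|z_t-z_t^*\|^2+O(1).
\]
So both sums are bounded independently of $T$. The output $\frac{z_T+m_T}{2a_T}+\frac{z_T-m_T}{2b_T}$ therefore has error $O(\rho^{2T})$, and Theorem~\ref{thm:lower} gives $\cE=O(\rho^{2T})$.

\paragraph{Lower bound.} Let $\lambda=\lambda^*$. Take orthonormal vectors $e_{j,i}$, indexed by workers $j$ and integers $i\ge1$. Put
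\[
S_{(k,t)}=\spn\{e_{j,i}:i\le t+p\,d_G(j,k)\},\qquad S_{(k,t)}^+=S_{(k,t+1)} .
\]
The triangle inequality gives the required inclusions. For a real number $c$ to be chosen, let
\[
x=\sum_{j,i}\rho^ie_{j,i},\qquad \tilde y_k=c\sum_{j,i}\Big(1-\frac{\rho^{pD-2p\,d_G(j,k)}}\nu\Big)\rho^ie_{j,i}.
\]
By \eqref{eq:nu}, $\sum_k\tilde y_k=0$. Also, the components of $(x,\tilde y_k)$ orthogonal to $S_{(k,t)}$ have Gram matrix
\[
C_0\rho^{2t}\begin{pmatrix}1&c\gamma\\c\gamma&c^2\gamma\end{pmatrix},\qquad\gamma=1-\nu^{-2},
\]
with $C_0>0$ independent of $k$ and $t$. In the seminorm $|\cdot|$ given by the displayed $2\times2$ matrix, put
\begin{align*}
Q(c,\tau)&=\frac{|u+\tau v|^2-\rho^2|u-\tau v|^2}\tau\\
&=(1-\rho^2)\Big(\frac{|u|^2}\tau+\tau|v|^2\Big)+2(1+\rho^2)\ip uv .
\end{align*}
This is convex in $\tau\in J$. By \eqref{eq:AB} it is uniformly strongly concave in $c$, and
\[
\max_cQ(c,\tau)=\frac{4\rho^2\tau\,(1-\Psi^2/\nu^2)}{\rho^2B_+^2-B_-^2}\ge0,
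\]
since $0\le\Psi\le\nu$ on $J$. By the minimax theorem, we can fix $c$ with $Q(c,\tau)\ge0$ for all $\tau\in J$.

Given admissible weights of one worker, put $Z=\sum_t\rho^{2t}(a_t,b_t)^T(a_t,b_t)$. Summing the admissibility conditions gives $Z^{11},Z^{22}\le Z^{12}/(1-\rho^2)$. So either $Z=0$, or $\tau=Z^{12}/Z^{11}$ lies in $J$ and $Z^{22}\ge\tau Z^{12}$. In the second case, \eqref{eq:Lam1} gives
\[
\sum_t\Lambda_t\ge C_0Z^{12}Q(c,\tau)\ge0 .
\]
Finally, $\Err=C_0\rho^{2T+2}$. After scaling to a strict configuration, Lemmas~\ref{lem:scalar} and~\ref{lem:hide} give $\cE\ge C_1e^{-2\lambda^*T}$ with $C_1>0$ independent of $T$. \qed

\end{document}
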